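# A Converse to the Superlinear Convergence Theorem for Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the inverse of an m-accretive operator is Lipschitz continuous at 0, then the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ converges superlinearly to the unique zero, for every initial point of the space and all parameters $\alpha_n\to0$, $r_n\to\infty$. We ask whether the converse is true when no uniformity of the rate is assumed. For a reflexive space with a uniformly Gâteaux differentiable norm, the converse is shown to hold if and only if the space has the weak Opial property. Thus it holds in Hilbert spaces and in $\ell^p$, and fails in $L^p[0,1]$ for $p\ne2$ $(1<p<\infty)$. It also holds in all finite-dimensional spaces. It becomes false in $\ell^2$ if the averaging is omitted, and in the Euclidean plane if only nondecreasing sequences $(r_n)$ are allowed.

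*Mathematics Subject Classification.* 47H06, 47J25, 65J15, 46B20.

*Keywords and phrases.* m-accretive operator, proximal point algorithm, superlinear convergence, Opial's property.

## 1. Introduction

Throughout, $X$ is a real Banach space with unit sphere $S_X$ and normalized duality map $J$. For $x\neq0$ we write $\hat x=x/\|x\|$. A possibly multivalued operator $A$ in $X$ is *accretive* if
$$\|x_1-x_2\|\le\|x_1-x_2+\mu(v_1-v_2)\|,\qquad v_i\in Ax_i,\ \mu\ge0, \tag{1.1}$$
and *m-accretive* if, in addition, $I+rA$ is onto for every $r>0$. The resolvent $J_r=(I+rA)^{-1}$ is then a nonexpansive map on all of $X$, and it fixes the zeros of $A$. Put $A_r=(I-J_r)/r$. The map $(y,v)\mapsto y+rv$ is a homeomorphism from the graph of $A$ onto $X$, with inverse $x\mapsto(J_rx,A_rx)$; this is Minty's parametrization [11]. By the contraction principle, $I-T$ is m-accretive whenever $T:X\to X$ is nonexpansive.

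The norm of $X$ is *uniformly Gâteaux differentiable* if $J$ is single-valued and, for each $h\in X$,
$$\|u+th\|=1+t\langle h,J(u)\rangle+o(t)\quad(t\to0),\quad\text{uniformly for }u\in S_X. \tag{1.2}$$
Uniformly smooth spaces have such a norm. The space $X$ has the *weak Opial property* if
$$\limsup_k\|w_k\|\le\limsup_k\|w_k+x\|\qquad\text{whenever }w_k\xrightarrow{w}0,\ x\in X.$$
Strict inequality for all $x\ne0$ defines *Opial's property* [12]. In a uniformly convex space the two properties coincide, as one sees by passing from $x$ to $x/2$. For $1<p<\infty$, Hilbert spaces and $\ell^p$ have them, whereas $L^p[0,1]$ has them only if $p=2$.

Let $A$ be m-accretive with a zero $\tilde x$. Domínguez Benavides, López Acedo and Xu [4] studied the scheme
$$x_{n+1}:=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0, \tag{II}$$
where $\alpha_n\in[0,1]$ and $r_n>0$. The choice $\alpha_n\equiv0$ gives the proximal point algorithm. We call the parameters *admissible* if $\alpha_n\to0$ and $r_n\to\infty$. The sequence converges *superlinearly* to $\tilde x$ if $\|x_{n+1}-\tilde x\|\le\varepsilon_n\|x_n-\tilde x\|$ for some $\varepsilon_n\to0$. Consider the following two conditions, each of which forces $\tilde x$ to be the only zero.

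**(L)** $A^{-1}$ is Lipschitz continuous at 0; that is, there are $a,\tau>0$ such that $\|x-\tilde x\|\le a\|v\|$ whenever $v\in Ax$ and $\|v\|\le\tau$.

**(S)** For every $x_0\in X$ and all admissible parameters, the scheme (II) converges superlinearly to $\tilde x$.

Rockafellar [13] derived superlinear convergence from (L) in Hilbert spaces, for $\alpha_n\equiv0$ and nondecreasing $r_n\to\infty$. Theorem 4.1 of [4] does so for all admissible parameters and $x_0\in\overline{D(A)}$, in a class of uniformly convex spaces with a weakly continuous duality map. The qualitative implication (L) $\Rightarrow$ (S) needs no geometry. Indeed, $\|A_rx\|\le2\|x-\tilde x\|/r$, so (L) gives
$$\|J_rx-\tilde x\|\le\frac{2a}{r}\|x-\tilde x\|\qquad\text{if }r\ge2\|x-\tilde x\|/\tau. \tag{1.3}$$
Since $\|x_n-\tilde x\|$ is nonincreasing, we may take $\varepsilon_n=\alpha_n+2a/r_n$ for large $n$.

Our aim is to decide whether (S) implies (L). The answer depends on the space. Among reflexive spaces with a uniformly Gâteaux differentiable norm, the implication holds for all m-accretive operators exactly when the weak Opial property holds. Sufficiency is proved in Section 2, together with the finite-dimensional case, and necessity in Section 3. Section 4 shows that the two freedoms which (II) adds to Rockafellar's theorem, averaging and nonmonotone step sizes, are both needed.

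## 2. The Converse Theorem

After a translation we assume in all proofs that $\tilde x=0$. A sequence $(z_k)$ of nonzero vectors will be called *slow* if there are $v_k\in Az_k$ with
$$\|v_k\|/\min\{1,\|z_k\|\}\to0.$$
If (L) fails, then testing it with $a=k$, $\tau=1/k$ produces a slow sequence. For $M\in\mathbb N$ put
$$G_M:=\{x\in X:\ r\|J_rx\|>M\text{ for some }r\in\mathbb N\},\qquad G:=\bigcap_MG_M.$$
Each $G_M$ is open.

**Remark 2.1.** Rockafellar's sufficient condition was extended to nonunique zeros by Luque [10] and Leventhal [8]. Optimal factors for the relaxed algorithm are found in Gu and Yang [7]. The closest results on necessity are those of Luke, Teboulle and Thao [9] and of Bërdëllima, Lauster and Luke [3]. They deduce an error bound from a rate which is common to all initial points of a given set. Under an assumption of that kind our problem is immediate: if $\|J_rx\|\le q\|x\|$ for all $x$, with $q<1$, then $x=y+rv$ gives $(1-q)\|y\|\le qr\|v\|$ for $v\in Ay$. Condition (S) concerns only the tail of each individual sequence and supplies no such inequality.

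**Remark 2.2.** For linear iterations, the passage from individual to uniform rates belongs to the theory around the Banach–Steinhaus theorem; see the dichotomies in [1, 2]. That theorem also underlies the local boundedness of operators of monotone type [5]. Our category argument is in the same spirit, but it settles only one of two cases, and Opial's property enters in the other. The connection between that property and weak limits of the duality map goes back to Gossez and Lami Dozo [6]. Lemmas 2.3 and 3.1 are variants of their observation.

We begin with three lemmas.

**Lemma 2.1.** *Let $(z_k)$ be slow, let $(p_k)\subset X$, and suppose that $\liminf_k\|\hat z_k-\lambda p_k\|<1$ for some $\lambda>0$. Then every $G_M$ contains some $p_k$.*

*Proof.* Passing to a subsequence, assume that $\|\hat z_k-\lambda p_k\|\le1-2\delta$ with $\delta>0$. Put $m_k=\min\{1,\|z_k\|\}$ and choose positive numbers $\varepsilon_k\to0$ with $\|v_k\|\le\varepsilon_k^2m_k$. The integers $\rho_k=\lceil1/(\varepsilon_km_k)\rceil$ satisfy
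$$\rho_k\|v_k\|\to0,\qquad \rho_km_k\to\infty.$$
Let $y_k=J_{\rho_k}p_k$ and $\mu_k=\lambda\|z_k\|$. Apply (1.1), with $\mu=\mu_k\rho_k$, to the pairs $(y_k,A_{\rho_k}p_k)$ and $(z_k,v_k)$. We obtain
$$\begin{aligned}
\|z_k\|-\|y_k\|&\le\|(1-\mu_k)y_k-(z_k-\mu_kp_k)-\mu_k\rho_kv_k\|\\
&\le(1+\mu_k)\|y_k\|+\bigl(1-2\delta+\lambda\rho_k\|v_k\|\bigr)\|z_k\|.
\end{aligned}$$
Hence, for large $k$,
$$\|y_k\|\ge\frac{\delta\|z_k\|}{2+\lambda\|z_k\|}\ge\frac{\delta m_k}{2+\lambda},$$
and so $\rho_k\|J_{\rho_k}p_k\|\to\infty$. ■

**Lemma 2.2.** *Let the norm of $X$ be uniformly Gâteaux differentiable. Let $(z_k)$ be slow and let $j$ be a weak\* cluster point of $(J(\hat z_k))$.*

*(i) If $\langle x,j\rangle>0$, then $x\in G$.*

*(ii) If $j=0$, then $G$ is a dense $G_\delta$ subset of $X$.*

*Proof.* For fixed $x$, (1.2) gives
$$\liminf_k\|\hat z_k-tx\|\le1-t\langle x,j\rangle+o(t)\qquad(t\downarrow0). \tag{2.1}$$
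Thus (i) follows from Lemma 2.1 with $p_k=x$.

Now let $j=0$, $x\in X$ and $\varepsilon>0$. Put $p_k=x+\varepsilon\hat z_k$ and $\lambda=t/(1+t\varepsilon)$. Then
$$\hat z_k-\lambda p_k=\frac{\hat z_k-tx}{1+t\varepsilon}.$$
By (2.1), Lemma 2.1 applies when $t>0$ is small. So every $G_M$ contains a point at distance $\varepsilon$ from $x$. The open sets $G_M$ are therefore dense, and Baire's theorem gives (ii). ■

**Lemma 2.3.** *Let $X$ have a uniformly Gâteaux differentiable norm and the weak Opial property. If $u_k\in S_X$, $u_k\xrightarrow{w}u$ and $J(u_k)\xrightarrow{w^*}j\ne0$, then $\langle u,j\rangle>0$.*

*Proof.* Take $h$ with $\langle h,j\rangle>0$. By (1.2), $\limsup_k\|u_k-th\|<1$ for some $t>0$. The weak Opial property now yields
$$1-\langle u,j\rangle=\lim_k\langle u_k-u,J(u_k)\rangle\le\limsup_k\|u_k-u\|\le\limsup_k\|u_k-th\|<1.\qquad\blacksquare$$

The first consequence is a nonlinear uniform boundedness principle, for which Opial's property is not required.

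**Theorem 2.1.** *Let $X$ have a uniformly Gâteaux differentiable norm, and let $A$ be m-accretive with a zero $\tilde x$. Then (L) holds if and only if, for each $x\in X$, $\|J_rx-\tilde x\|=O(1/r)$ as $r\to\infty$.*

*Proof.* If (L) holds, use (1.3). If it fails, there is a slow sequence, and Lemma 2.2 shows that $G\ne\emptyset$, whether or not $j=0$. ■

The main result of this section says more than (S) $\Rightarrow$ (L): when (L) fails, some sequence is nearly stationary at almost every step.

**Theorem 2.2.** *Suppose that either*

*(a) $X$ is reflexive, has a uniformly Gâteaux differentiable norm and has the weak Opial property; or*

*(b) $X$ is finite-dimensional.*

*Let $A$ be m-accretive with a zero $\tilde x$, and suppose that (L) fails. Then there is a set $E\subset X$ of the second category with the following property. For each $x_0\in E$ there are admissible parameters for which the scheme (II) never reaches $\tilde x$ and*
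$$\frac{\|x_{n+1}-\tilde x\|}{\|x_n-\tilde x\|}\to1\quad\text{along a set of indices of density one.}$$
*If (b) holds, or if $A$ is a continuous map from $X$ into $X$, one can take $\alpha_n\equiv0$.*

*Proof.* Write $U_{\alpha,r}=\alpha I+(1-\alpha)J_r$. Let $x\in G$, and choose positive integers $\rho_k$ with $\rho_k\|J_{\rho_k}x\|>k$. Put $y_k=J_{\rho_k}x$ and $v_k=A_{\rho_k}x$. Since $\|y_k\|\le\|x\|$ and $\|v_k\|\le2\|x\|/\rho_k$, we have $\rho_k\to\infty$, and $(y_k)$ is slow.

Given $i\in\mathbb N$, consider the following $i+1$ steps of the scheme:
$$p_0=U_{\alpha,\rho_k}x,\qquad p_m=U_{\alpha,i}\,p_{m-1}\quad(1\le m\le i).$$
From $y_k=J_i(y_k+iv_k)$ we get $\|U_{\alpha,i}y_k-y_k\|\le i\|v_k\|$. As $U_{\alpha,i}$ is nonexpansive,
$$\|p_m-y_k\|\le2\alpha\|x\|+i^2\|v_k\|,\qquad0\le m\le i.$$
Fix $0<\kappa\le1/(i+1)$. For every large $k$, and then every sufficiently small $\alpha\ge0$, we have
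$$\rho_k\ge i,\qquad\alpha\le1/i,\qquad\|p_m-y_k\|\le\kappa\|y_k\|\quad(0\le m\le i). \tag{2.2}$$
We call such a string of steps an *$i$-block* from $x$ to $p_i$. Its points are nonzero, and $i/(i+2)\le\|p_m\|/\|p_{m-1}\|\le1$ for $1\le m\le i$.

It suffices to find a set $E\subset G$ of the second category such that, for all $x\in E$ and $i\in\mathbb N$, some $i$-block from $x$ ends in $E$. Indeed, we can then join a 1-block, a 2-block, and so on. The parameters are admissible by (2.2), and the first steps of the blocks form a set of density zero. We distinguish three cases.

1°: *(a) holds and $J(\hat z_k)\xrightarrow{w}0$ for some slow sequence $(z_k)$.* By Lemma 2.2, $G$ is a dense $G_\delta$ set. For $v\in Ay$ we have
$$U_{\alpha,r}(y+rv)=y+\alpha rv.$$
Minty's parametrization therefore shows that $U_{\alpha,r}$ is a homeomorphism of $X$ when $\alpha>0$. Let $E$ consist of those points of $G$ which are mapped into $G$ by every finite composition of the maps $U_{1/m,r}$, $m,r\in\mathbb N$. Then $E$ is a countable intersection of dense $G_\delta$ sets, and it is invariant under these maps. It remains to take $\alpha$ of the form $1/m$ in (2.2).

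If $A:X\to X$ is continuous, then $J_r$ is itself a homeomorphism, with inverse $I+rA$. The same argument then works with $\alpha=0$.

In the other two cases we shall prove that every slow sequence has a subsequence $(z_k)$ such that, for some $\kappa_0>0$,
$$\{p:\|p-z_k\|\le\kappa_0\|z_k\|\}\subset G\qquad\text{for all large }k. \tag{2.3}$$
Since a slow sequence exists, $G$ then has interior points. Applying (2.3) to $(y_k)$ and taking $\kappa\le\kappa_0$ in (2.2), we see that $E=G$ and $\alpha=0$ will do.

2°: *(a) holds and no slow sequence is as in 1°.* By reflexivity, any slow sequence has a subsequence with $\hat z_k\xrightarrow{w}u$ and $J(\hat z_k)\xrightarrow{w}j$. Here $0<\|j\|\le1$, so $\kappa_0:=\frac12\langle u,j\rangle$ is positive by Lemma 2.3. For large $k$ and $\|p-z_k\|\le\kappa_0\|z_k\|$,
$$\langle p,j\rangle\ge\|z_k\|\bigl(\langle\hat z_k,j\rangle-\kappa_0\bigr)>0.$$
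Thus $p\in G$ by Lemma 2.2(i).

3°: *(b) holds.* Pass to a subsequence with $\hat z_k\to u$ in norm. If $k$ is large and $\|p-z_k\|\le\frac12\|z_k\|$, then
$$\lim_l\bigl\|\hat z_l-p/\|z_k\|\bigr\|\le\|u-\hat z_k\|+\tfrac12<1.$$
Lemma 2.1, applied to the constant sequence $p$, gives $p\in G$. ■

**Remark 2.3.** Hypothesis (a) holds in every reflexive space with a weakly continuous duality map $J_\varphi$, and hence in the spaces of [4, Theorem 4.1]. Such a space has Opial's property [6]. If $u_k,u_k'\in S_X$ and $u_k-u_k'\to0$, then passing to weakly convergent subsequences shows that $J(u_k)-J(u_k')\xrightarrow{w^*}0$, because $J=J_\varphi/\varphi(1)$ on $S_X$. This gives (1.2), since for small $t>0$ the quotient $(\|u+th\|-1)/t$ lies between $\langle h,J(u)\rangle$ and $\langle h,J(u')\rangle$, where $u'=(u+th)/\|u+th\|$.

## 3. Necessity of the Weak Opial Property

We now describe a family of operators which is available in every nonzero Banach space. Take $u_k\in S_X$, $\theta_k\in(0,1)$ and $s_k>0$ $(k\ge1)$ such that
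$$\theta_k\to1,\qquad2s_{k+1}\le(1-\theta_k)s_k. \tag{3.1}$$
Let $B_k$ be the open ball with center $s_ku_k$ and radius $\theta_ks_k$. It lies in the shell $(1-\theta_k)s_k<\|x\|<2s_k$, so these balls are pairwise disjoint. Define
$$\phi_k(x):=\max\{0,\ \theta_ks_k-\|x-s_ku_k\|\},\qquad T_0x:=\sum_k\phi_k(x)u_k.$$

The map $T_0$ is nonexpansive. Since each $\phi_k$ is 1-Lipschitz, only the case $x\in B_k$, $x'\in B_l$, $k\ne l$, needs checking. The open balls about $x$ and $x'$ with radii $\phi_k(x)$ and $\phi_l(x')$ lie in $B_k$ and $B_l$, so they are disjoint. Hence
$$\|T_0x-T_0x'\|\le\phi_k(x)+\phi_l(x')\le\|x-x'\|.$$

We need two lemmas. The first selects the vectors $u_k$.

**Lemma 3.1.** *If $X$ fails the weak Opial property, then there are $u_k\in S_X$, $j_k\in J(u_k)$ and $c>0$ such that*
$$\langle u_k,j_l\rangle\le-c\qquad\text{for all }k<l. \tag{3.2}$$

*Proof.* There are $w_k\xrightarrow{w}0$, $x\in X$ and $d>0$ with $\|w_k\|\ge\|w_k+x\|+2d$ for all $k$. Choose $t\in(0,1)$ with $t\|x\|\le d$, and put $p_k=w_k+tx$. Then $\|p_k\|\ge\|w_k+x\|+d$, and we may assume that $\|p_k\|\to b>0$. Let $u_k=\hat p_k$ and $j_k\in J(u_k)$. We have
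$$(1-t)\langle x,j_k\rangle=\langle w_k+x,j_k\rangle-\|p_k\|\le-d.$$
Thus a weak\* cluster point $j$ of $(j_k)$ satisfies $\langle x,j\rangle<0$. As $u_k\xrightarrow{w}tx/b$, there is $c>0$ such that $\langle u_k,j\rangle<-c$ for all large $k$. Given finitely many such $k$, there are arbitrarily large $l$ with $\langle u_k,j_l\rangle<-c$ for all of them. A subsequence satisfying (3.2) is now obtained by induction. ■

The second lemma is stated for maps slightly more general than $T_0$, for use in Section 4.

**Lemma 3.2.** *Let $T:X\to X$ be nonexpansive, with $T=T_0$ on $\bigcup_kB_k$ and $\|Tx\|\le\frac12\|x\|$ elsewhere. Let $A=I-T$, let $(x_n)$ be generated by (II), and put $y_n=J_{r_n}x_n$.*

*(i) The only zero of $A$ is 0, and (L) fails.*

*(ii) With $c_n=\alpha_n+\frac{1-\alpha_n}{1+r_n}\in(0,1]$ and $d_n=\frac{(1-\alpha_n)r_n}{1+r_n}$,*
$$x_{n+1}=c_nx_n+d_nTy_n, \tag{3.3}$$
$$\frac{\|x_n\|}{1+2r_n}\le\|y_n\|\le\|x_{n+1}\|\le\|x_n\|. \tag{3.4}$$
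*Moreover, $y_n\in B_k$ implies $x_n/(1+r_n)\in B_k$.*

*(iii) Suppose that the parameters are admissible and $(x_n)$ does not converge superlinearly to 0. Then there are an infinite set $N$ and indices $k(n)$, $n\in N$, such that $y_n\in B_{k(n)}$ and, as $n\to\infty$ in $N$,*
$$k(n)\to\infty,\qquad(1-\theta_{k(n)})r_n=O(1),\qquad\|\hat x_{n+1}-u_{k(n)}\|\to0.$$

*Proof.* For $x\in B_k$ we have $\|Tx\|=\phi_k(x)\le\|x\|-(1-\theta_k)s_k$ and $\|x\|<2s_k$. Therefore
$$\|Ax\|\ge\tfrac12(1-\theta_k)\|x\|\ \text{ on }B_k,\qquad\|Ax\|\ge\tfrac12\|x\|\ \text{ outside }\textstyle\bigcup_kB_k. \tag{3.5}$$
Together with $A0=0$ and $A(s_ku_k)=(1-\theta_k)s_ku_k$, this proves (i).

The identity $(1+r_n)y_n=x_n+r_nTy_n$ gives (3.3). It also shows that, if $y_n\in B_k$, then $x_n/(1+r_n)$ is at distance less than $\phi_k(y_n)$ from $y_n$, and so lies in $B_k$. The first inequality in (3.4) follows from $\|Ay_n\|\le2\|y_n\|$. The second follows from (1.1) and $x_{n+1}=y_n+\alpha_nr_nAy_n$, and the third from nonexpansiveness.

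Under the assumptions of (iii), no $x_n$ vanishes. Since $\|x_{n+1}\|\le\alpha_n\|x_n\|+\|y_n\|$, there are $\varepsilon>0$ and an infinite set $N$ on which $\|y_n\|\ge\varepsilon\|x_n\|$. For $n\in N$,
$$\|Ay_n\|=\frac{\|x_n-y_n\|}{r_n}\le\frac{2\|y_n\|}{\varepsilon r_n}.$$
After finitely many indices are discarded, (3.5) shows that $y_n$ lies in some $B_{k(n)}$ with $(1-\theta_{k(n)})r_n\le4/\varepsilon$. This forces $k(n)\to\infty$. Finally, along $N$ we have $\|Ty_n\|/\|y_n\|\to1$ and
$$\|x_{n+1}-Ty_n\|\le\alpha_n\|x_n-y_n\|+\|Ay_n\|=o(\|y_n\|).$$
As $Ty_n$ is a positive multiple of $u_{k(n)}$, the last assertion follows. ■

**Theorem 3.1.** *Suppose that $X$ admits sequences as in (3.2). This is so, in particular, if $X$ fails the weak Opial property. Then there is a nonexpansive map $T:X\to X$ such that $A=I-T$ satisfies (S) but not (L).*

*Proof.* Take $T=T_0$, built from the vectors in (3.2) and any numbers satisfying (3.1). Then (L) fails. Suppose that some sequence with admissible parameters does not converge superlinearly to 0. By Lemma 3.2(iii) we can fix $n\in N$ with $\|\hat x_{n+1}-u_k\|\le c$, where $k=k(n)$. Consider the convex cone
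$$K:=\{x\in X:\langle x,j_l\rangle\le0\text{ for all }l>k\}.$$
By (3.2), it contains $u_1,\dots,u_k$ and $x_{n+1}$. It misses $B_l$ for every $l>k$, because $j_l$ is positive on $B_l$.

If $x_m\in K$, then Lemma 3.2(ii) shows that $y_m\notin B_l$ for $l>k$. Hence $Ty_m\in K$, and $x_{m+1}\in K$ by (3.3). By induction, $y_m\notin B_l$ for all $m>n$ and $l>k$. This contradicts $k(m)\to\infty$. ■

Theorems 2.2 and 3.1 together give the announced characterization.

**Theorem 3.2.** *For a reflexive Banach space $X$ with a uniformly Gâteaux differentiable norm, the following are equivalent.*

*(i) $X$ has the weak Opial property.*

*(ii) Conditions (S) and (L) are equivalent for every m-accretive operator in $X$ with a zero.*

*(iii) Whenever $A:X\to X$ is continuous and m-accretive with a zero $\tilde x$, and the proximal point algorithm converges superlinearly to $\tilde x$ for all $x_0\in X$ and all $r_n\to\infty$, condition (L) holds.*

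**Remark 3.1.** For $1<p<\infty$, these statements are true in $\ell^p$ and, if $p\neq2$, false in $L^p[0,1]$. Theorem 2.1 is valid in both spaces. Theorem 3.1 also applies to $\ell^1$, with $u_k=e_k$ and $j_l=e_l^*-\sum_{k<l}e_k^*$.

## 4. Sharpness of the Hypotheses

The first two results below concern $\ell^2$. We denote its usual norm by $|\cdot|$, its unit vectors by $e_k$, and the coordinates of $x$ by $x(k)$.

**Lemma 4.1.** *Let $X$ be $\ell^2$ with an equivalent norm, and let $A=I-T_0$, where each $u_k$ is a positive multiple of $e_k$. Let $\nu$ be a norm on $\ell^2$ which is nondecreasing in the modulus of each coordinate. Suppose that there are $\sigma_k>0$ with*
$$x(k)>\sigma_k\nu(x)\qquad\text{for all }x\in B_k. \tag{4.1}$$
*If $x_0(k)/\sigma_k\to0$, then (II) converges superlinearly to 0 for all admissible parameters.*

*Proof.* We may assume $x_0\ne0$. Put $w_n=x_n/(c_0\cdots c_{n-1})$, with $w_0=x_0$. By (3.3), $w_{n+1}=w_n$ unless $y_n$ lies in some $B_k$. In that case Lemma 3.2(ii) and (4.1) give $w_n(k)>\sigma_k\nu(w_n)$, and the step merely increases this positive coordinate. Thus $\nu(w_n)\ge\nu(x_0)$ for all $n$. At the first $n$ with $y_n\in B_k$ we get
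$$x_0(k)=w_n(k)>\sigma_k\nu(x_0).$$
This is possible for only finitely many $k$. Now apply Lemma 3.2(iii). ■

Even in a Hilbert space, the averaging in (S) cannot be omitted, nor can the initial points be confined to $\overline{D(A)}$.

**Theorem 4.1.** *There is a maximal monotone operator $A$ in $\ell^2$, with unique zero 0, which fails (L) and has the following property. For every $x_0\in\overline{D(A)}$ and all admissible parameters, (II) converges superlinearly to 0. In particular, so does the proximal point algorithm for every $x_0\in\ell^2$ and all $r_n\to\infty$.*

*Proof.* Take $u_k=e_k$, $\sigma_k=1/(k+1)$, $\theta_k=(1-\sigma_k^2)^{1/2}$, and $s_k$ as in (3.1). For $x\in B_k$,
$$2s_kx(k)>\sigma_k^2s_k^2+|x|^2\ge2\sigma_ks_k|x|,$$
so (4.1) holds with $\nu=|\cdot|$. Put
$$C:=\{x:0\le x(k)\le s_k\text{ for all }k\},\qquad A:=I-T_0+N_C,$$
where $N_C$ is the normal cone operator. Then $A$ is monotone with domain $C$. The inclusion $x\in y+rAy$ is solved by the fixed point of the contraction
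$$y\mapsto P_C\Bigl(\frac{x+rT_0y}{1+r}\Bigr),$$
where $P_C$ is the metric projection. Hence $A$ is maximal monotone.

Since $T_0$ takes its values in $C$, the projection has no effect when $x\in C$. So the resolvents of $A$ and of $I-T_0$ agree on $C$, and (II) generates the same sequence for both operators from any $x_0\in C$. As $s_{k+1}\le s_k/2$, Lemma 4.1 applies to every such $x_0$. In particular, 0 is the only zero. The points $s_ke_k\in C$ show that (L) fails. Finally, the proximal point algorithm enters $C$ after one step. ■

Next, uniform Gâteaux differentiability cannot be replaced by Fréchet differentiability in Theorems 2.1 and 2.2.

**Theorem 4.2.** *There are a uniformly convex space $X$, with a Fréchet differentiable norm and Opial's property, and a nonexpansive map $T:X\to X$ such that $A=I-T$ fails (L) but satisfies (S) with $\tilde x=0$. Moreover, $\|J_rx\|=O(1/r)$ for every $x\in X$.*

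*Proof.* Let $X$ be $\ell^2$ with the norm
$$\|x\|:=|x|+\nu(x),\qquad\nu(x):=\Bigl(\sum_k4^{-k}x(k)^2\Bigr)^{1/2}.$$
Both summands are Fréchet differentiable away from 0. If $p_n,q_n\in S_X$ and $\|p_n+q_n\|\to2$, then $|p_n|+|q_n|-|p_n+q_n|\to0$. Hence $p_n/|p_n|-q_n/|q_n|\to0$, and normalizing in $X$ gives $p_n-q_n\to0$. So $X$ is uniformly convex. For $w_k\xrightarrow{w}0$ we have
$$\limsup_k\|w_k+x\|=\bigl(\limsup_k|w_k|^2+|x|^2\bigr)^{1/2}+\nu(x),$$
which gives Opial's property.

Take $T=T_0$ with $u_k=e_k/(1+2^{-k})$ and $\theta_k=(1-2^{-k})/(1+2^{-k})$. For $x\in B_k$ and $\mu=(1+2^{-k})/s_k$,
$$1-2^{-k}>\|e_k-\mu x\|\ge1-\mu x(k)+\mu\nu(x)-2^{-k}.$$
Thus (4.1) holds with $\sigma_k=1$, and Lemma 4.1 gives (S). Condition (L) fails by Lemma 3.2(i). By (4.1), each ray from 0 meets only finitely many $B_k$. Therefore $J_rx=x/(1+r)$ for all large $r$. ■

Finally, nondecreasing step sizes do not suffice to detect (L).

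**Theorem 4.3.** *There is a nonexpansive self-map $T$ of the Euclidean plane such that $A=I-T$ has the unique zero 0 and fails (L), while (II) converges superlinearly to 0 for every $x_0$ and all admissible parameters with $(r_n)$ nondecreasing.*

*Proof.* Take $u_k=e_1$ and $\theta_k=k/(k+1)$. Starting from $s_1=1$, choose $s_k>0$ so that
$$b_k:=\frac{s_{k-1}}{2k}\ge4s_k(3k^2)^{k^4+1},\qquad k\ge2. \tag{4.2}$$
Then (3.1) holds. Put
$$\Sigma:=\{0\}\cup\bigcup_{k\ge1}[2b_{k+1},2s_k],\qquad h(t):=\tfrac12\operatorname{dist}(t,\Sigma),\qquad Tx:=T_0x+h(|x|)e_2.$$
Note that $h(|x|)=0$ on each $B_k$, that $h(t)\le t/2$, and that $h(t)\ge t/4$ on $[4s_k,b_k]$.

If $x\in B_k$ and $h(|x'|)>0$, then the open balls about $x$ and $x'$ with radii $\phi_k(x)$ and $h(|x'|)$ are disjoint, so $|Tx-Tx'|\le|x-x'|$. Up to symmetry, in every other case one of the two summands of $T$ vanishes at both points. Thus $T$ is nonexpansive, and Lemma 3.2 applies.

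Suppose that $x_n=(\xi_n,\eta_n)$ is generated with admissible parameters and nondecreasing $(r_n)$, and does not converge superlinearly. By Lemma 3.2(iii) there is $n_0$ such that $\xi_{n_0}>0$, $\xi_{n_0}+\eta_{n_0}\ge0$, and $\alpha_m\le\frac12$, $r_m\ge1$ for $m\ge n_0$. Both coordinates of $T$ are nonnegative, so (3.3) gives
$$\xi_m>0,\qquad\ell_m:=\eta_m/\xi_m\ge-1\qquad(m\ge n_0).$$

Again by Lemma 3.2(iii), choose $n\in N$, $n>n_0$, so large that $k=k(n)$ satisfies
$$r_n\le k^2,\qquad b_k<|x_{n_0}|,\qquad k^2/48>k+2.$$
Put $L=3k^2$, and let $n_1\le n$ be the first index not less than $n_0$ with $y_{n_1}\in B_k$. Since $(r_m)$ is nondecreasing, (3.4) gives
$$|x_m|\le L|y_m|\le L|x_{m+1}|,\qquad m\le n_1. \tag{4.3}$$
In particular, $|x_{n_1}|<2Ls_k\le b_k$. Let $m_0\in(n_0,n_1]$ be the first index with $|x_{m_0}|\le b_k$. Then $|x_{m_0}|>b_k/L$. By (4.2), (4.3) and induction,
$$m<n_1\quad\text{and}\quad|x_m|>4Ls_k\qquad\text{for }m_0\le m<m_0+k^4. \tag{4.4}$$

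For $m_0\le m<n_1$ we have
$$b_k\ge|y_m|\ge|y_{n_1}|/L>2b_{k+1}/L\ge2s_{k+1}.$$
So $y_m$ lies in no $B_l$ with $l\ne k$, and it does not lie in $B_k$ by the choice of $n_1$. Hence (3.3) yields
$$\ell_{m+1}-\ell_m=\frac{d_m\,h(|y_m|)}{c_m\xi_m}\ge0.$$
For the indices in (4.4) we have $|y_m|\in[4s_k,b_k]$. As $d_m\ge\frac14$ and $c_m\le1$, each of these $k^4$ increments is at least $|y_m|/(16|x_m|)\ge1/(16L)$. Consequently
$$\ell_{n_1}\ge-1+k^2/48>k+1.$$
On the other hand, a positive multiple of $x_{n_1}$ lies in $B_k$, where $\xi>s_k/(k+1)$ and $\eta<s_k$. Thus $\ell_{n_1}<k+1$, a contradiction. ■
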